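# How Many Analogy Partitions Must Coexist?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a clustered distributional analogy-based expectation equilibrium, subjects who see the same data may have to sort $n$ games into $K$ classes in different ways. We ask how many partitions are needed in the worst case. We consider finite two-player environments with globally optimal clustering, $2\le K\le n-1$, and an opponent with $m\ge2$ actions. Under the squared Euclidean distance, the answer is exactly $dn-\binom{d+1}{2}$, where $d=\min\{m,n\}-1$. It does not depend on $K$ and never exceeds $\binom n2$. Under the Kullback-Leibler divergence with $m\ge 2^{n+1}$, it is exactly $\sum_{k=2}^{n-K+1}\binom nk$ for $K\geq3$, and $2^{n-1}-1$ for $K=2$, in which case every partition is needed. The lower bounds hold on open sets of payoffs around zero-sum environments. With local Euclidean clustering and $m\ge K$, at least $(K-1)(n-K)+1$ partitions can still be needed.

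**Keywords:** Analogy-based expectation equilibrium, K-means clustering, belief heterogeneity.

**JEL Classification Numbers:** C72, D83, D90

## 1 Introduction

People who look at the same evidence often organize it differently. Economists usually trace this to some difference between them, in their priors, their samples or their abilities. Jehiel and Weber (2025) show that strategic interaction can produce such disagreement among identical subjects.

In their model, subjects face $n$ games but can hold only $K$ expectations about their opponent. They sort the games into $K$ classes so as to minimize their prediction error. They then best-respond to the average behavior in each class, as in Jehiel (2005). The data being sorted are themselves equilibrium behavior. If everybody adopts the same partition, the opponent's reaction may make that partition a poor description of the data. The population must then spread over several partitions, and the resulting steady state is called a clustered distributional analogy-based expectation equilibrium (CD-ABEE).

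This leaves open how far the fragmentation can go. The existence theorem of Jehiel and Weber allows any number of partitions, and there are exponentially many when $K$ is fixed. Their matching pennies and monitoring examples have three games and use two partitions. Can a society always settle on a few schools of thought, or can the interaction force every possible view to be held by someone?

In this paper, we study the number of partitions that must coexist in the worst case, in finite two-player environments with $2\le K\le n-1$. The answer depends on how prediction errors are measured. The two criteria of Jehiel and Weber, which play the same role in their existence theorem, turn out to be very different.

Suppose first that subjects minimize the squared Euclidean error, and that the opponent has $m\geq 2$ actions. Then the worst-case number is exactly
$$dn-\binom{d+1}{2},\qquad d=\min\{m,n\}-1 .$$
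Whatever the payoffs, some equilibrium uses no more partitions than this. For an open set of payoffs, every equilibrium uses at least this many. The number is $n-1$ with two actions and $2n-3$ with three, and it stops growing at $\binom n2$. It does not depend on $K$.

Suppose next that subjects minimize the Kullback-Leibler error. With a fixed number of actions, the worst case is the same up to a term that does not grow with $n$. With many actions, there is no quadratic ceiling. We find the exact worst case for every $K$ when $m\ge2^{n+1}$, and for fixed $K$ it is exponential in $n$. With two classes, every partition may have to be used. In fact, payoffs can then hold the population arbitrarily close to any prescribed distribution over partitions.

The upper bounds also apply when subjects only need a locally optimal clustering. We do not determine the exact number in that case. We show that under the Euclidean criterion it can still be quadratic in $n$, when $K$ is about $n/2$ and $m\geq K$.

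Section 2 presents the framework, states the main results and proves the upper bounds. Section 3 constructs the environments that attain them. Section 4 concludes. The longer proofs are in the Appendix.

### 1.1 Related Literature

The closest work is Jehiel and Weber (2025), whose solution concept we use unchanged. Their monitoring game is the model for our lower bounds: in it, the distribution of partitions has to keep the opponent indifferent. Mixing over models also arises in Berk-Nash equilibrium (Esponda and Pouzo, 2016). Identical consumers choose different partitions in the coarse competitive equilibrium of Gul, Pesendorfer and Strzalecki (2017), and sampling noise makes partitions random in Spiegler and Waizmann (2026). We are not aware of earlier bounds on the number of partitions that a CD-ABEE requires.

The number $dn-\binom{d+1}2$ is familiar elsewhere. It is Maxwell's (1864) count of the degrees of freedom of $n$ points in $\mathbb R^d$ up to rigid motions, and our construction adds one point at a time in the manner of Henneberg (1911). It is also Chernoff's (1953) bound on the support of an optimal design for $d$ out of $n-1$ parameters. That bound concerns a convex minimization problem, whereas ours covers arbitrary payoffs.

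We borrow several tools. Generic perturbations are a standard way of counting equilibrium conditions (Harsanyi, 1973). Our games are built from proper scoring rules (Savage, 1971) and are close to the zero-sum forecasting games of Grünwald and Dawid (2004). One step uses the dimension of the K-means polytope, computed by De Rosa and Khajavirad (2022).

## 2 Theoretical setup

### 2.1 Strategic environment

There are $n\ge3$ games $\omega\in\Omega$, drawn with probabilities $p_\omega>0$. Player $i=1,2$ has a finite set $A_i$ of at least two actions and a payoff function $u_i(a_i,a_j,\omega)$, where $j$ is the other player. Player $i$ uses $K_i$ analogy classes, and $\mathcal K_i$ is the set of partitions of $\Omega$ into exactly $K_i$ nonempty classes. The class of $\omega$ in a partition $P$ is $P(\omega)$.

### 2.2 Clustering

A dataset for player $i$ is a profile $y=(y_\omega)_{\omega\in\Omega}$ with $y_\omega\in\Delta A_j$. The mean of a class $C$ is $y_C=\sum_{\omega\in C}p_\omega y_\omega/p(C)$. A subject with partition $P$ holds the expectations $\Pi_Py$, where $(\Pi_Py)_\omega=y_{P(\omega)}$. His prediction error is
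$$V_P(y)=\sum_\omega p_\omega D(y_\omega,y_{P(\omega)}),$$
where $D$ is the squared Euclidean distance or the Kullback-Leibler (KL) divergence. With $h(q)=|q|^2$ in the first case and $h(q)=\sum_aq(a)\ln q(a)$ in the second,
$$V_P(y)=\sum_\omega p_\omega h(y_\omega)-F_P(y),\qquad F_P(y)=\sum_{C\in P}p(C)h(y_C). \tag{1}$$
In particular, $V_P$ is continuous.

A partition is *globally clustered*, or *optimal*, for $y$ if it minimizes $V_P(y)$ over $\mathcal K_i$. It is *locally clustered* if $D(y_\omega,y_{P(\omega)})\le D(y_\omega,y_C)$ for all $\omega$ and all $C\in P$. Optimal partitions are locally clustered (Jehiel and Weber, 2025, Lemma 1).

We write $\langle x,y\rangle=\sum_\omega p_\omega\, x_\omega\cdot y_\omega$, with norm $\|\cdot\|$. For this inner product, $\Pi_P$ is an orthogonal projection.

### 2.3 Clustered distributional analogy-based expectation equilibrium

Let $\lambda_i\in\Delta\mathcal K_i$ be the distribution of partitions among subjects in role $i$. Those with partition $P$ play $\sigma_i(\omega\mid P)$ in game $\omega$. Aggregate behavior is $\bar\sigma_i(\omega)=\sum_P\lambda_i(P)\sigma_i(\omega\mid P)$.

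**Definition 1.** A pair $(\sigma,\lambda)$ is a globally (resp. locally) clustered distributional ABEE if, for each player $i$ and each $P\in\operatorname{supp}\lambda_i$:

(i) $\sigma_i(\omega\mid P)$ is a best response in game $\omega$ to $(\Pi_P\bar\sigma_j)_\omega$, for every $\omega$;

(ii) $P$ is globally (resp. locally) clustered for $\bar\sigma_j$.

Except in Section 3.4, *equilibrium* means globally clustered distributional ABEE. We say that player $i$ *uses* $|\operatorname{supp}\lambda_i|$ partitions.

**Definition 2.** We say that $N$ partitions are *robustly necessary* for $(n,K,m)$ if the following holds with $K_1=K$ and $|A_2|=m$. There are a prior, a finite set $A_1$, and an open set of payoffs containing zero-sum payoffs, such that for all payoffs in this set and every $K_2$, player 1 uses at least $N$ partitions in every equilibrium.

Two partitions that induce the same expectations can be merged, by averaging their strategies, without affecting the equilibrium. Definition 2 therefore forces $N$ different *expectations*. Also, a number that is robustly necessary for $m$ remains so for larger $m$, since player 2 can be given additional strictly dominated actions.

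### 2.4 The number of partitions

Let
$$M(n,m)=dn-\binom{d+1}2,\qquad d=\min\{m,n\}-1,$$
and
$$R(n,2)=2^{n-1}-1,\qquad R(n,K)=\sum_{k=2}^{n-K+1}\binom nk\quad(3\le K\le n-1).$$
When $K=1$ or $K=n$ there is only one partition, and we set $R(n,K)=1$.

**Theorem 1.** *Let $D$ be the squared Euclidean distance.*

*(i) Every environment has an equilibrium in which each player $i$ uses at most $M(n,|A_j|)$ partitions.*

*(ii) For all $2\le K\le n-1$ and $m\ge2$, $M(n,m)$ partitions are robustly necessary.*

**Theorem 2.** *Let $D$ be the KL divergence.*

*(i) Every environment has an equilibrium in which each player $i$ uses at most $\min\{R(n,K_i),\,n(|A_j|-1)+1\}$ partitions.*

*(ii) For all $2\le K\le n-1$ and $m\ge2$, $M(n,m)$ partitions are robustly necessary. If $m\ge2^{n+1}$, then $R(n,K)$ partitions are robustly necessary.*

The table gives the exact worst case for ten games.

| $K$ | Partitions available | Euclidean, $m=2$ | Euclidean, $m=3$ | Euclidean, $m\ge10$ | KL, $m\ge 2^{11}$ |
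|---|---|---|---|---|---|
| 2 | 511 | 9 | 17 | 45 | 511 |
| 3 | 9,330 | 9 | 17 | 45 | 1,002 |
| 5 | 42,525 | 9 | 17 | 45 | 837 |

Theorem 1(i) does not bound the number of optimal partitions. When the data are the vertices of a regular simplex and the prior is uniform, all partitions are optimal. Nor does it come from thinning out a given equilibrium. Carathéodory's theorem does that, but gives the bound $n(|A_i|-1)+1$, which grows without limit in the player's own number of actions.

The idea is instead to select an equilibrium in which ties between partitions are not accidental. Keeping $N$ partitions tied then takes $N-1$ equations on the data. Euclidean errors depend only on the shape of the dataset, which has $M-1$ degrees of freedom once scale is removed. KL errors have no such invariance. What remains true is that the error of a partition is a sum over its classes.

Accordingly, let $\mathcal L$ be the space of vectors $\big(\sum_{C\in P}f(C)\big)_{P}$, indexed by the partitions into $K$ classes, where $f$ is any real function on the nonempty subsets of $\Omega$. It contains the constant vectors.

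**Lemma 1.** *For $2\le K\le n-1$, $\dim\mathcal L=R(n,K)$.*

**Proof of Theorems 1(i) and 2(i).** Let $N_i$ be the claimed bound for player $i$. For $S\subseteq\mathcal K_i$, let
$$T_S=\{(cV_P(y))_{P\in S}:\ c>0,\ y\in(\Delta A_j)^\Omega\}\subseteq\mathbb R^S.$$
We first show that $T_S$ is Lebesgue null whenever $|S|>N_i$.

In the Euclidean case, $V_P$ is invariant under isometries and homogeneous of degree two. Number the games, and take $m=|A_j|$. Any multiple of a dataset is isometric to a configuration in $\mathbb R^d$ whose $k$-th point lies in the span of the first $\min\{k-1,d\}$ coordinate vectors. These configurations form a vector space of dimension $\sum_{k=1}^n\min\{k-1,d\}=N_i$. So $T_S$ lies in the image of $\mathbb R^{N_i}$ under a polynomial map.

In the KL case, $T_S$ lies in a projection of $\mathcal L$. Moreover, $V_P$ is smooth on the relative interior of each face of $(\Delta A_j)^\Omega$. So $T_S$ is also a finite union of smooth images of manifolds of dimension at most $n(|A_j|-1)+1$. This proves the claim in both cases.

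We can therefore choose handicaps $\tau^i=(\tau^i_P)_{P\in\mathcal K_i}$, all arbitrarily close to 1, such that the restriction of $\tau^i$ to $S$ lies outside $T_S$ whenever $|S|>N_i$. Modify Definition 1 by requiring the partitions in use to minimize $V_P/\tau^i_P$. Define $\sigma_i(\cdot\mid P)$ for all $P\in\mathcal K_i$. The best-response and clustering correspondences then have closed graphs and nonempty convex values, so a modified equilibrium exists by Kakutani's theorem.

Let $S=\operatorname{supp}\lambda_i$, and let $v$ be the common value of $V_P(\bar\sigma_j)/\tau^i_P$ on $S$. If $v>0$, then $(\tau^i_P)_{P\in S}\in T_S$, so $|S|\le N_i$. If $v=0$, every partition in $S$ gives correct expectations, so $\bar\sigma_i$ is a best response to $\bar\sigma_j$. We can then give all subjects in role $i$ one partition from $S$ and the strategy $\bar\sigma_i$, leaving aggregate behavior unchanged.

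In either case we obtain a modified equilibrium that satisfies both players' bounds. Let the handicaps tend to 1 and take a convergent subsequence. The limit is an equilibrium, and supports cannot grow in the limit. **Q.E.D.**

## 3 Environments that force heterogeneity

Throughout this section, $K_1=K$ with $2\le K\le n-1$, $A_2=\{1,\dots,m\}$ and $\Delta=\Delta A_2$. The vertices of $\Delta$ are denoted $e_a$.

### 3.1 A forecasting game

All our lower bounds use one kind of interaction. Player 1 forecasts player 2's action. Player 2 has a taste $t_\omega(a)$ for each action in each game, and she dislikes being anticipated.

Let $\phi$ be strictly convex and continuously differentiable on a neighborhood of $\Delta$. The forecast $q\in\Delta$ earns the score
$$s(q,a)=\phi(q)+\nabla\phi(q)\cdot(e_a-q).$$
Against an expectation $\beta$, the expected score is uniquely maximized at $q=\beta$.

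Take a finite grid $Q\subset\Delta$ and let $A_1=\Omega\times Q$, so that player 1 names the game and announces a forecast. Set $u_2=-u_1$ and
$$u_1((\omega',q),a,\omega)=\begin{cases}s(q,a)-t_\omega(a)&\text{if }\omega'=\omega,\\ -\bar u&\text{otherwise,}\end{cases}$$
where $\bar u=1+\max_{q\in\Delta,\,a,\,\omega}|s(q,a)-t_\omega(a)|$. Naming the game has one purpose: it makes player 2's incentives independent of her own partition.

**Definition 3.** A pair $(y,\lambda)\in\Delta^\Omega\times\Delta\mathcal K_1$ is a *reduced equilibrium* if:

(a) every $P\in\operatorname{supp}\lambda$ is optimal for $y$;

(b) each $y_\omega$ is supported on the actions $a$ that maximize $t_\omega(a)-\sum_P\lambda_P\,\partial_a\phi(y_{P(\omega)})$.

**Lemma 2.** *Let $U$ be a relatively open subset of $\Delta^\Omega\times\Delta\mathcal K_1$ containing all reduced equilibria. There are a grid $Q$ and a neighborhood of the above payoffs such that, for all payoffs in the neighborhood and every $K_2$, every equilibrium has $(\bar\sigma_2,\lambda_1)\in U$. For the Euclidean criterion, the same holds with local clustering in both Definitions 1 and 3.*

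The condition $|\operatorname{supp}\lambda|\ge N$ is open. It therefore suffices to prove lower bounds for reduced equilibria.

### 3.2 The squared Euclidean distance

Take $\phi(q)=|q|^2/2$. If player 2 uses all her actions, condition (b) says that the population's average expectation equals her tastes, up to a constant in each game. The question becomes how many optimal clusterings of one dataset are needed to produce a given average expectation.

We study this question for datasets in $(\mathbb R^d)^\Omega$, with the Euclidean criterion. A *representation* of $t\in(\mathbb R^d)^\Omega$ is a pair $(y,\lambda)$ such that every $P\in\operatorname{supp}\lambda$ is optimal for $y$ and
$$\sum_P\lambda_P\,\Pi_Py=t .$$
Call $(p,t)$ *$N$-demanding* if every representation of $t$ has $|\operatorname{supp}\lambda|\ge N$.

**Proposition 1.** *For all $2\le K\le n-1$ and $1\le d\le n-1$, there is a $\big(dn-\binom{d+1}2\big)$-demanding pair in dimension $d$. If $d=n-1$, the prior can be taken uniform.*

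The construction starts from a configuration with enough ties to fix its shape. It then adds rare games one at a time. A rare game hardly affects the expectations in the other games. The average expectation in the rare game must nonetheless match $d$ new numbers. This can only be done by splitting existing groups of subjects according to where they put the new game, which takes $d$ more partitions.

**Lemma 3.** *If there is an $N$-demanding pair in dimension $d$, then $N$ partitions are robustly necessary for $(n,K,d+1)$, under either divergence.*

The lemma covers the KL divergence because that divergence is approximately quadratic near the center of the simplex. Proposition 1 and Lemma 3 prove Theorem 1(ii) and the first claim of Theorem 2(ii).

### 3.3 The Kullback-Leibler divergence

To go beyond $\binom n2$, we need data at which all partitions tie and at which the ties can be broken in as many directions as Lemma 1 allows. Let
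$$T=\Big\{x\in(\mathbb R^m)^\Omega:\ \sum_ax_\omega(a)=0\text{ for all }\omega\Big\}$$
be the space of directions in which a dataset can move.

**Proposition 2.** *Let $D$ be the KL divergence, let $p$ be uniform and let $m\ge2^{n+1}$. There is a dataset $y^*$ with strictly positive entries such that:*

*(i) every partition into $K$ classes is optimal for $y^*$;*

*(ii) with $g_P=\ln(\Pi_Py^*)$, taken entry by entry, the linear functionals $\langle g_P,\cdot\rangle$ on $T$ include $R(n,K)$ affinely independent ones.*

Each action contributes one term to the error of each class, and we show that these contributions can be combined to give any pattern of ties. The reason is that, in the Taylor expansion of the entropy of a class mean, the first term that matters is a cumulant of order at least three. Such a cumulant can have either sign.

We then use an approximately logarithmic score, and give player 2 tastes equal to a generic average of the $g_P$. This holds her behavior near $y^*$, and she is willing to mix only if the population reproduces that average. The details, which complete Theorem 2(ii), are in the Appendix. With two classes all the $g_P$ are affinely independent, so the average determines the whole distribution.

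**Corollary 1.** *Let $D$ be the KL divergence, $K=2$, $p$ uniform and $m\ge2^{n+1}$. For every $\lambda^\circ\in\Delta\mathcal K_1$ and $\varepsilon>0$, there are a finite set $A_1$ and a nonempty open set of payoffs for which every equilibrium has $(\bar\sigma_2,\lambda_1)$ within $\varepsilon$ of $(y^*,\lambda^\circ)$.*

The dataset $y^*$ does not depend on $\lambda^\circ$. Essentially the same observed behavior of the opponent can thus go with any distribution of categorizations, as the only equilibrium prediction. By Theorem 1(i), the corollary fails for the Euclidean criterion as soon as $n\geq4$.

### 3.4 Local clustering

Globally clustered equilibria are locally clustered, so the upper bounds of Theorems 1 and 2 carry over. One might expect the slack in the local conditions to reduce the required number to a few partitions. It does not.

**Proposition 3.** *Let $D$ be the squared Euclidean distance and $m\ge K$. Then $(K-1)(n-K)+1$ partitions are robustly necessary for locally clustered distributional ABEE.*

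For $K=m=2$, this matches the upper bound $n-1$. For any fixed $K=m$, it matches the upper bound up to a term independent of $n$. For $K=\lfloor(n+1)/2\rfloor$, it equals $\lfloor(n-1)^2/4\rfloor+1$.

## 4 Conclusion

We have asked how much disagreement clustering can force on identical subjects. With globally optimal Euclidean clustering, the worst case is the number of degrees of freedom of the dataset up to rigid motions, whatever the number of classes between $2$ and $n-1$. With KL clustering and sufficiently many actions, it is the dimension of the space of criteria that add up over classes. The way subjects score their own predictions thus decides whether heterogeneity is at most quadratic in the number of games or can be exponential.

These results concern exact equilibria in worst-case environments, in which the forecasting player has many actions and some partitions may have small shares. Two counts remain undetermined. For the KL divergence with $m<2^{n+1}$, we have only the bounds of Theorem 2. For local clustering, we do not know whether two classes can force more than linearly many partitions, or whether the KL divergence can force exponentially many.

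## Appendix

**Proof of Lemma 1.** If $K=2$, each nonempty proper subset is a class of exactly one partition. So $\mathcal L$ is the whole space, of dimension $2^{n-1}-1$.

Let $K\ge3$. The possible classes are the sets of size $1,\dots,n-K+1$, and we restrict $f$ to them. We claim that $\sum_{C\in P}f(C)$ is independent of $P$ if and only if
$$f(C)=c+\sum_{\omega\in C}c_\omega \tag{2}$$
for some constants $c$ and $c_\omega$. Sufficiency is clear.

For necessity, subtract an additive function so that $f$ vanishes on singletons. If $2\le|S|\le n-K+2$, the complement of $S$ can be split into $K-2$ classes. Hence $f(B)+f(S\setminus B)$ is the same for all nonempty proper subsets $B$ of $S$. Taking $B$ to be a singleton shows that $f$ is unchanged when one element of a class is exchanged for another. So $f(C)=f_{|C|}$ depends only on size. Comparing $|B|=1$ with $|B|=2$ gives $f_k=f_{k-1}+f_2$. Thus $f_k=(k-1)f_2$, which has the form (2).

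The functions (2) form a space of dimension $n+1$, and those with sum zero form a subspace of dimension $n$. Therefore $\dim\mathcal L=\sum_{k=1}^{n-K+1}\binom nk-n=R(n,K)$. **Q.E.D.**

**Proof of Lemma 2.** Take grids $Q_k$ that become dense in $\Delta$. If the lemma fails, then for each $k$ there are payoffs within $1/k$ of the forecasting payoffs, a value of $K_2$, and an equilibrium with $(\bar\sigma_2^k,\lambda_1^k)\notin U$. Pass to a subsequence converging to $(y,\lambda)\notin U$. Every $P\in\operatorname{supp}\lambda$ is in use for large $k$, so (a) holds by continuity. The same is true of its local Euclidean version.

For $k\geq3$, naming the wrong game is strictly dominated. Fix $P\in\operatorname{supp}\lambda$ and $\omega$. The forecasts used by subjects with partition $P$ maximize the expected score over $Q_k$ up to $2/k$. Any limit point of these forecasts maximizes the expected score against $y_{P(\omega)}$ over $\Delta$, and so equals $y_{P(\omega)}$. The remaining partitions have vanishing weight.

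Consider a subject in role 2 who puts $\omega$ in a class $C$. Up to an error of $1/k$, her perceived payoff from $a$ in game $\omega$ is
$$\frac{p_\omega}{p(C)}\Big[t_\omega(a)-E_{\bar\sigma^k_1(\omega)}\,s(q,a)\Big]+\Big(1-\frac{p_\omega}{p(C)}\Big)\bar u .$$
Whatever $C$ is, every action she uses maximizes the bracket up to $2/(kp_\omega)$. Since $s(q,a)-\partial_a\phi(q)$ does not depend on $a$, the limit satisfies (b). So $(y,\lambda)$ is a reduced equilibrium outside $U$, a contradiction. **Q.E.D.**

**Proof of Proposition 1.** Rescaling $p$ does not affect representations, so we allow unnormalized weights. Let $\Phi(y)=\max_P\|\Pi_Py\|^2$. Since $V_P(y)=\|y\|^2-\|\Pi_Py\|^2$, the optimal partitions are those attaining $\Phi(y)$. Every singleton is a class of some partition, so
$$\Phi(y)\ge\max_\omega p_\omega|y_\omega|^2\ge\|y\|^2/n. \tag{3}$$

*Step 1. Expectations are the same in all representations.* Let $(y,\lambda)$ and $(y',\lambda')$ represent $t$. Then $\langle t,y\rangle=\Phi(y)$ and $\langle t,y'\rangle=\Phi(y')$. Hence
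$$0\le\sum_P\lambda_P\|\Pi_P(y-y')\|^2\le\Phi(y)-2\langle t,y'\rangle+\Phi(y')=\Phi(y)-\Phi(y').$$
By symmetry, $\Phi(y)=\Phi(y')$, and $\Pi_Py=\Pi_Py'$ for every $P$ in either support.

*Step 2. From ties to demanding pairs.* Suppose that a dataset $y^*$ has three properties:

- its points affinely span $\mathbb R^d$;
- the indicators of the classes of its optimal partitions span $\mathbb R^\Omega$;
- the vectors $\Pi_Py^*$, for optimal $P$, include $N$ affinely independent ones.

Choose $\lambda^*$ with full support on the optimal partitions such that $t=\sum_P\lambda_P^*\Pi_Py^*$ is not a convex combination of fewer than $N$ of these vectors. This is possible because finitely many sets of dimension at most $N-2$ cannot cover the relative interior of their convex hull.

Let $(y,\lambda)$ represent $t$, and let $P\in\operatorname{supp}\lambda$. By Step 1, $\Pi_Py=\Pi_Py^*$ and $\|\Pi_Py^*\|^2=\Phi(y)=\Phi(y^*)$. So $P$ is optimal for $y^*$, and the choice of $t$ gives $|\operatorname{supp}\lambda|\ge N$.

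The points $t_\omega$ also affinely span $\mathbb R^d$. Indeed, suppose that $v\cdot t_\omega=c$ for all $\omega$, and let $g_\omega=v\cdot y^*_\omega-c$. Then $\sum_P\lambda^*_P\Pi_Pg=0$. Taking the inner product with $g$ gives $\Pi_Pg=0$ for all optimal $P$. Thus $g=0$, and so $v=0$.

*Step 3. The case $n=\max\{K,d\}+1$.* We apply Step 2 with $N=dn-\binom{d+1}2\geq2$.

Suppose first that $K\le d$, so that $n=d+1$ and $N=\binom n2$. Let $p$ be uniform, and let the $y^*_\omega$ be the coordinate vectors of $\mathbb R^n$, whose affine hull we identify with $\mathbb R^d$. Every partition has error $(n-K)/n$, and $\Pi_Py^*$ is the matrix of $\Pi_P$. De Rosa and Khajavirad (2022, Proposition 2) show that for $2\le K\le n-1$, the off-diagonal parts of these matrices have an affine hull of dimension $\binom n2-1$. The three properties follow.

Suppose next that $K>d$, so that $n=K+1$. Each partition merges a single pair $\{k,l\}$. Writing $r_k=1/p_k$, its error is $|y_k-y_l|^2/(r_k+r_l)$. We construct points and positive numbers $r_k$ with
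$$|y_k-y_l|^2\ge r_k+r_l\quad\text{for all }k\ne l,$$
and we call a pair *tight* if equality holds. Tight pairs give optimal partitions. Let $\rho_{kl}\in(\mathbb R^d)^n$ have entry $y_k-y_l$ in position $k$, entry $y_l-y_k$ in position $l$, and zeros elsewhere. If $P$ merges $\{k,l\}$, then
$$\big(p_\omega(y-\Pi_Py)_\omega\big)_\omega=\rho_{kl}/(r_k+r_l).$$
So $N$ tight pairs with linearly independent $\rho_{kl}$ give the third property of Step 2. They also give the second, because the projections for two different pairs have different one-dimensional kernels.

Start with a regular simplex of $d+1$ points with unit edges, and set $r_k=1/2$. This ensures the first property. All $\binom{d+1}2$ pairs are tight. Their vectors $\rho_{kl}$ are independent, because the $d$ edges at each vertex are independent.

To add a point, consider the polyhedra
$$W_k=\{z\in\mathbb R^d:\ |z-y_k|^2-r_k\le|z-y_l|^2-r_l\text{ for all }l\},$$
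which form a power diagram (Aurenhammer, 1987). They cover $\mathbb R^d$, and none contains a line because the $y_l$ affinely span $\mathbb R^d$. Some $W_k$ is unbounded, and therefore has an unbounded edge. Along this edge, equality holds for $d-1$ indices $l$ whose vectors $y_l-y_k$ are independent and orthogonal to the edge.

Place the new point $z$ far along the edge, and set $r_z=|z-y_k|^2-r_k>0$. All the required inequalities hold. The point $z$ is tight with $y_k$ and with these $d-1$ points, and the $d$ directions from them to $z$ are independent. We thus gain $d$ independent vectors $\rho$. Repeating this until there are $n$ points gives $N$ of them.

*Step 4. Adding a rare game.* Let $(p,t)$ be $N$-demanding with $N\ge2$, and suppose that the $t_\omega$ affinely span $\mathbb R^d$. We add a game $0$ with weight $\varepsilon$ and target $t_0$, keeping $K$ fixed. We show that for a suitable $t_0$ and small $\varepsilon$, the new pair is $(N+d)$-demanding. Together with Step 3, this proves the proposition by induction.

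By Step 1, each partition $P$ that appears in some representation of $t$ has well-defined expectations $b_P$, with value $b_P(C)$ on a class $C$. Consider a set $Z$ of fewer than $N+d$ pairs $(P,C)$, with $P$ such a partition and $C\in P$, whose vectors $b_P$ include $N$ affinely independent ones. The real weights $\nu$ on $Z$ satisfying
$$\sum_Z\nu(P,C)=1,\qquad\sum_Z\nu(P,C)\,b_P=t$$
form an affine space, possibly empty, of dimension at most $|Z|-N\le d-1$. The corresponding points $\sum_Z\nu(P,C)\,b_P(C)$ therefore form a null set $H_Z\subset\mathbb R^d$. Choose $t_0$ in the interior of the convex hull of the $t_\omega$, outside the finitely many sets $H_Z$.

Suppose that along a sequence $\varepsilon\to0$ there are representations with fewer than $N+d$ partitions. Write their data as $z^\varepsilon$ in game $0$ and $y^\varepsilon$ in the old games. In a representation, $\Phi$ equals the inner product of the data with the target. By (3) and the Cauchy-Schwarz inequality, $y^\varepsilon$ and $\varepsilon|z^\varepsilon|^2$ are bounded. Hence $\varepsilon z^\varepsilon\to0$, and the means of classes containing an old game are bounded.

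We claim that $z^\varepsilon$ is bounded. Write $z=z^\varepsilon$ and $u=z/|z|$. Take a partition in use, and let $\beta_0$ and $\beta_\omega$ be its expectations in game $0$ and in an old game $\omega$. The partition is locally clustered, so
$$|z|-u\cdot\beta_0\le|z-\beta_0|\le|z-\beta_\omega|\le|z|-u\cdot\beta_\omega+\frac{|\beta_\omega|^2}{2|z|}.$$
Averaging over partitions gives $u\cdot(t_\omega-t_0)\le O(1/|z|)$ for every $\omega$. If $|z|\to\infty$ along a subsequence, some unit vector $u$ satisfies $u\cdot(t_\omega-t_0)\le0$ for every $\omega$. This contradicts the choice of $t_0$.

Pass to a subsequence along which $y^\varepsilon\to y$ and the distributions converge to $\tilde\lambda$. For any partition of $\Omega\cup\{0\}$, the error and the expectations in the old games converge to those of its trace on $\Omega$, evaluated at $y$. Every partition of $\Omega$ into $K$ classes is such a trace. So the traces used by $\tilde\lambda$ have error at most $\min_PV_P(y)$, and their average expectation is $t$.

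Suppose one of these traces has only $K-1$ classes. Its error must be zero, since otherwise splitting off a suitable game would lower it strictly. Then $\min_PV_P(y)=0$, so all the traces in use give correct expectations and $t=y$. A single partition then represents $t$, contrary to $N\ge2$.

Thus game $0$ is never alone. We can view $\tilde\lambda$ as a distribution on a set $Z$ of fewer than $N+d$ pairs $(P,C)$, where $C$ is the class that game $0$ joins. Its marginal on $P$, together with $y$, represents $t$. The vectors $b_P$ appearing in $Z$ include $N$ affinely independent ones, as otherwise Carathéodory's theorem would give a representation with fewer than $N$ partitions. Finally, the equation for game $0$ gives $t_0=\sum_Z\tilde\lambda(P,C)\,b_P(C)$ in the limit. So $t_0\in H_Z$, a contradiction. **Q.E.D.**

**Proof of Lemma 3.** Let $(p,t)$ be $N$-demanding, with $p$ normalized, and let $m=d+1$. Identify $\mathbb R^d$ with the vectors in $\mathbb R^m$ whose coordinates sum to zero, and let $c$ be the center of $\Delta$. Consider the forecasting game with $\phi(q)=|q|^2/2$ and tastes $\delta t$, where $\delta>0$. Write the data of a reduced equilibrium as $y_\omega=c+\delta x_\omega$.

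By (b), $y_\omega$ does at least as well for player 2 as $c$. Hence $\langle t-\sum_P\lambda_P\Pi_Px,\,x\rangle\ge0$, and so
$$\sum_P\lambda_P\|\Pi_Px\|^2\le\|t\|\,\|x\|. \tag{4}$$
Every $P$ in use satisfies $\|\Pi_Px\|^2\ge\Phi(x)/(2m)$. This is clear in the Euclidean case. In the KL case, (1) shows that $P$ maximizes $\sum_{C\in P}p(C)D(y_C,c)$, and we have
$$\tfrac12|q-c|^2\le D(q,c)\le m|q-c|^2\quad\text{on }\Delta$$
by Pinsker's inequality and the chi-square bound.

Now (3) and (4) give $\|x\|\le2mn\|t\|$. For small $\delta$, player 2 therefore uses every action in every game, and (b) becomes $\sum_P\lambda_P\Pi_Px=t$.

As $\delta\to0$, $V_P(c+\delta x)/\delta^2$ converges to the Euclidean error of $P$ at $x$, multiplied by $1$ or $m/2$ according to the divergence. The convergence is uniform on bounded sets. Any limit of the pairs $(x,\lambda)$ is thus a representation of $t$. It follows that for small $\delta$ all reduced equilibria use at least $N$ partitions, and Lemma 2 applies. **Q.E.D.**

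**Proof of Proposition 2.** Let $\theta(x)=x\ln x$. For $w\in(0,\infty)^\Omega$ and a nonempty set $C$, write $w(C)=\sum_{\omega\in C}w(\omega)$ and
$$\psi_w(C)=|C|\,\theta\big(w(C)/|C|\big).$$
If a dataset has columns $w_a=(y_\omega(a))_{\omega}$, then
$$nF_P(y)=\sum_{C\in P}\sum_a\psi_{w_a}(C). \tag{5}$$

Let $\mathcal F$ be the space of functions on all nonempty subsets of $\Omega$, and let $\mathcal A$ be the subspace of those of the form (2). Let $\mathbf 1$ be the vector of ones. Define
$$E=(\mathcal F/\mathcal A)\times(\mathbb R^\Omega/\mathbb R\mathbf 1),\qquad\Psi(w)=([\psi_w],[w])\in E.$$
Then $\dim E=2^n-3$. For $\alpha>0$, the function $\psi_{\alpha w}-\alpha\psi_w$ is additive, so $\Psi(\alpha w)=\alpha\Psi(w)$.

*Step 1. The vectors $\Psi(w)$ positively span $E$.* Otherwise they lie in a closed half-space. There is then a nonzero pair $(L,\ell)$, with $L$ annihilating $\mathcal A$ and $\ell\cdot\mathbf1=0$, such that
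$$G(w)=\sum_CL_C\,\psi_w(C)+\ell\cdot w\ge0\quad\text{for all }w\in(0,\infty)^\Omega.$$
Let the coordinates of $w$ be independent draws from a finitely supported law on $(0,\infty)$. Writing $\bar w_k$ for the mean of $k$ draws,
$$\mathbb E\,G(w)=\sum_{k=1}^n\nu_k\,\mathbb E\,\theta(\bar w_k),\qquad\nu_k=k\sum_{|C|=k}L_C. \tag{6}$$
We show that $\nu=0$. Put $\mu_s=\sum_k\nu_kk^{-s}$. Since $L$ annihilates $\mathcal A$, we have $\mu_0=\mu_1=0$. If $\nu\ne0$, the Vandermonde determinant shows that some $\mu_s$ is nonzero. Let $s\ge2$ be the first such index.

Take draws of the form $1+\delta\xi$, where $\xi$ is finitely supported with mean zero and cumulants $\kappa_r$. The mean $\bar\xi_k$ of $k$ copies has cumulants $\kappa_rk^{1-r}$. By the moment-cumulant formula, $\mathbb E\,\bar\xi_k^{\,r}$ is a polynomial in $1/k$ of degree at most $r-1$, in which $k^{1-r}$ has coefficient $\kappa_r$. All terms of order at most $s$ therefore vanish in the Taylor expansion of (6), and
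$$\mathbb E\,G(w)=\frac{\theta^{(s+1)}(1)}{(s+1)!}\,\kappa_{s+1}\,\mu_s\,\delta^{s+1}+O(\delta^{s+2}),$$
where $\theta^{(s+1)}(1)\ne0$.

The cumulant $\kappa_{s+1}$ can have either sign. To see this, take the Gaussian quadrature law for the standard normal with $s+2$ nodes. It has positive weights and the normal moments up to order $s+1$, so $\kappa_{s+1}=0$. By the Vandermonde determinant again, small changes in the weights can move the moment of order $s+1$ in either direction while fixing the lower moments. We can thus make $\mathbb E\,G(w)<0$, a contradiction.

Hence $\nu=0$, and (6) vanishes for every law. Since $G\ge0$, and every $w$ has positive probability under some such law, $G$ is identically zero. Differentiating twice in the direction $\mathbf1$ gives
$$\sum_CL_C\,|C|^2/w(C)=0 .$$
This is an identity of rational functions, and the hyperplanes $w(C)=0$ are distinct. So $L=0$, and then $\ell=0$. This contradiction proves the claim.

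*Step 2. The dataset.* By Steinitz's theorem, a set that positively spans a $k$-dimensional space has a positively spanning subset of at most $2k$ elements (see Davis, 1954). Adding arbitrary vectors if needed, we obtain exactly $m$ vectors $w_a$ such that the $\Psi(w_a)$ positively span $E$.

Writing $-\sum_a\Psi(w_a)$ as a nonnegative combination of them gives a vanishing combination with strictly positive coefficients. By homogeneity, we can absorb these coefficients into the $w_a$, so that $\sum_a\Psi(w_a)=0$. After a common rescaling,
$$\sum_aw_a=\mathbf1,\qquad\sum_a\psi_{w_a}\in\mathcal A.$$
Set $y^*_\omega(a)=w_a(\omega)$. By (5), $F_P(y^*)$ is the same for all partitions into $K$ classes. This proves (i).

*Step 3. Independence.* Given $f\in\mathcal F$, choose real numbers $\gamma_a$ with $\sum_a\gamma_a\Psi(w_a)=([f],0)$. Subtracting a common constant from the $\gamma_a$, we may assume that $\sum_a\gamma_aw_a=0$. Then $x_\omega(a)=\gamma_aw_a(\omega)$ defines an element of $T$, and
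$$n\langle g_P,x\rangle=\sum_{C\in P}\sum_a\gamma_a\psi_{w_a}(C)=\sum_{C\in P}f(C)+\text{a term independent of }P.$$
So the vectors $(\langle g_P,x\rangle)_P$, for $x\in T$, together with the constant vector, span a space containing $\mathcal L$. Lemma 1 gives (ii). **Q.E.D.**

**Proof of the second claim of Theorem 2(ii) and of Corollary 1.** Take $y^*$ from Proposition 2. Let $\lambda^*\in\Delta\mathcal K_1$ have full support, and let $t=\sum_P\lambda^*_Pg_P$. Define on $\Delta^\Omega$
$$J(y)=\sum_P\lambda_P^*F_P(y)-\langle t,y\rangle .$$
This function is continuous. It is strictly convex, because every singleton is a class of some partition. Its derivative at $y^*$ vanishes on $T$, so $y^*$ is its unique minimizer.

For small $\eta>0$, let $\theta_\eta$ equal $\theta$ on $[\eta,\infty)$, and extend it below $\eta$ by its second-order Taylor polynomial at $\eta$. Consider the forecasting game with tastes $t$ and $\phi(q)=\sum_a\theta_\eta(q(a))$. This function is strictly convex and continuously differentiable, and $e_\eta=\max_\Delta|\phi-h|$ tends to zero with $\eta$. Subjects still cluster with the KL divergence.

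Let $(y,\lambda)$ be a reduced equilibrium. Condition (b) is the first-order condition for $y$ to minimize, over $\Delta^\Omega$, the convex function
$$y'\mapsto\sum_P\lambda_P\sum_{C\in P}p(C)\,\phi(y'_C)-\langle t,y'\rangle .$$
Using (a), then this minimizing property, and then Proposition 2(i), we get
$$J(y)\le\sum_P\lambda_PF_P(y)-\langle t,y\rangle\le\sum_P\lambda_PF_P(y^*)-\langle t,y^*\rangle+2e_\eta=J(y^*)+2e_\eta .$$
Hence $y\to y^*$ as $\eta\to0$, uniformly over reduced equilibria.

For small $\eta$, all entries of $y$ exceed $\eta$. Condition (b) then says that $\sum_P\lambda_P\ln(\Pi_Py)$ and $t$ define the same functional on $T$. Every limit $\lambda$ of reduced equilibrium distributions therefore satisfies
$$\sum_P\lambda_P\langle g_P,x\rangle=\sum_P\lambda^*_P\langle g_P,x\rangle\quad\text{for all }x\in T. \tag{7}$$

By Proposition 2(ii), we can choose $\lambda^*$ so that the right-hand side is not a convex combination of fewer than $R(n,K)$ of the functionals $\langle g_P,\cdot\rangle$. For small $\eta$, all reduced equilibria then use at least $R(n,K)$ partitions. Lemma 2 gives the theorem.

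If $K=2$, all the functionals are affinely independent, so (7) gives $\lambda=\lambda^*$. Choose $\lambda^*$ close to $\lambda^\circ$ and $\eta$ small. Applying Lemma 2 to the $\varepsilon$-ball around $(y^*,\lambda^\circ)$ gives the corollary. **Q.E.D.**

**Proof of Proposition 3.** It suffices to take $m=K$. We use $\phi(q)=|q|^2/2$ and the local version of Definition 3.

Call the games $l=1,\dots,K$ *anchors*. Anchor $l$ has weight $\varepsilon^l$ and tastes $t_l=2e_l$, so (b) forces $y_l=e_l$. The other $n-K$ games $z$ are *light*. They have weight $\varepsilon^{K+1}$ and tastes $t_z\in\Delta$ with all coordinates below $1/(K-1)$. The polytope $\Delta^{n-K}$ has dimension $(K-1)(n-K)$. We can thus choose $(t_z)_z$ so that it is not a convex combination of $(K-1)(n-K)$ or fewer of its vertices.

Suppose that along a sequence $\varepsilon\to0$ there are reduced equilibria with at most $(K-1)(n-K)$ partitions, and pass to a limit $(y,\lambda)$. The limit mean of a class that contains anchors is $e_l$, where $l$ is its smallest anchor. The limit mean of any other class is the unweighted average of its points. Let $b_P(z)$ be the limit mean of the class of $z$, and let $\bar b_z=\sum_P\lambda_Pb_P(z)$. The local clustering inequalities and condition (b) hold for these limit means. Since the coordinates of $t_z-\bar b_z$ sum to zero, (b) implies
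$$y_z(a)>0\ \Longrightarrow\ \bar b_z(a)\le t_z(a). \tag{8}$$

We first show that every partition in use separates the anchors. Let $B$ be the set of actions $a$ such that $y_z=e_a$ for some light game $z$.

Suppose that $P\in\operatorname{supp}\lambda$ does not separate the anchors. Some anchor $l$ is then at distance $\sqrt2$ from its class mean, so all class means are at least that far from $e_l$. The only such points of $\Delta$ are vertices. Moreover, $P$ has a class without anchors. Its mean is a vertex $e_a$, so all its points equal $e_a$, and $a\in B$.

Consequently, if some partition in use fails to separate the anchors, then $B$ is nonempty and every partition in use has a class mean $e_a$ with $a\in B$. This includes the partitions that separate the anchors, since their means are all the vertices.

Now take $a\in B$ and a light game $z$ with $y_z=e_a$. Whenever $e_a$ is a class mean of a partition $P$ in use, local clustering gives $b_P(z)=e_a$. By (8), these partitions have total weight below $1/(K-1)$. Since $e_1$ is a class mean of every partition, $1\notin B$, and so $|B|\le K-1$. The partitions in use then have total weight below 1, which is impossible.

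Thus all partitions in use separate the anchors. Each $b_P(z)$ is a vertex nearest to $y_z$, and hence corresponds to an action in the support of $y_z$. So $\bar b_z(a)=0$ whenever $y_z(a)=0$. Together with (8), this gives $\bar b_z\le t_z$, and therefore $\bar b_z=t_z$. Hence
$$(t_z)_z=\sum_P\lambda_P\,(b_P(z))_z$$
is a convex combination of at most $(K-1)(n-K)$ vertices of $\Delta^{n-K}$, a contradiction. For small $\varepsilon$, every reduced equilibrium therefore uses at least $(K-1)(n-K)+1$ partitions, and Lemma 2 applies. **Q.E.D.**
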